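\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\scrL{\mathscr{L}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\T{\mathrm{T}}
\def\wtd{\widetilde}
\def\what{\widehat}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\scf}{scf}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}
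\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Fewer SCF Steps, Smaller Penalty:\\ The Critical Penalty of Nonlinear Eigen-approach ADMM\\ on Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsmooth problems on the Stiefel manifold can be solved by NEPvADMM, an alternating direction method of multipliers whose manifold subproblem is handled by self-consistent field (SCF) iteration. The method has a penalty $\beta$, a smoothing parameter $\gamma$, and a number $n_{\scf}$ of SCF steps per subproblem. This paper asks how the penalty needed for convergence depends on $n_{\scf}$. Under a rank condition that a reformulation can always enforce, and with each subproblem started from an aligned basis, we show that the worst-case answer is of the exact order
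\[
\min\big\{\sqrt{n_{\scf}/\gamma},\ \ 1/(\sigma\sqrt\gamma),\ \ 1/\gamma\big\},
\]
where $\sigma\ge0$ bounds the singular values of the coupling matrix from below. Above a constant multiple of this value the KKT residuals are square summable. Below a quarter of it the iterates can circle forever. Thus solving the subproblem more accurately can destroy convergence. No eigenvalue gap is assumed. With one SCF step, the method finds an $\epsilon$-stationary point in $O(\epsilon^{-5/2})$ iterations for every convex Lipschitz regularizer, improving on the $O(\epsilon^{-3})$ bounds for existing single-loop methods.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $1\le p<n$, $\Psi\in\bbR^{m\times n}$, and $\STM pn=\{X\in\bbR^{n\times p}: X^{\T}X=I_p\}$. We study the problem
\begin{equation}\label{eq:prob}
\min_{X\in\STM pn}\ \big\{F(X):=f(X)+r(\Psi X)\big\},
\end{equation}
with $f$ smooth and $r$ convex, and the algorithm NEPvADMM that Wang, Wang, Xu and Li \cite{wwxl} designed for it. The algorithm replaces $r$ by its Moreau envelope $r_\gamma(Y)=\min_Z\{r(Z)+\|Z-Y\|^2/(2\gamma)\}$, forms
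\[
\scrL(X,Y,\Lambda)=f(X)+r_\gamma(Y)+\ip{\Lambda}{\Psi X-Y}+\tfrac\beta2\|\Psi X-Y\|^2,
\]
and iterates
\begin{subequations}\label{eq:admm}
\begin{align}
X_{k+1}&\approx\arg\min_{X\in\STM pn}\ \big\{\phi_k(X):=\scrL(X,Y_k,\Lambda_k)\big\},\label{eq:admmX}\\
Y_{k+1}&=\arg\min_Y\ \scrL(X_{k+1},Y,\Lambda_k),\label{eq:admmY}\\
\Lambda_{k+1}&=\Lambda_k+\beta(\Psi X_{k+1}-Y_{k+1}).
\end{align}
\end{subequations}
The optimality condition of \eqref{eq:admmX} is written as an eigenvector-dependent nonlinear eigenvalue problem (NEPv), and $X_{k+1}$ is the result of $n_{\scf}$ self-consistent field (SCF) steps for it. Our setting is the following.

\begin{assumption}\label{as}
There are $L\ge1$, $\varrho\in(0,1]$ and $\sigma\in[0,1]$ with these properties.
\begin{enumerate}[(i)]
\item $\nabla f$ is $L$-Lipschitz on the convex hull of $\STM pn$. On $\STM pn$ it is given as $\nabla f(X)=H^f(X)X+D^f(X)$, where $H^f(X)$ is symmetric and $\|H^f(X)\|+\|D^f(X)\|\le L$.
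\item $r$ is convex and $L$-Lipschitz.
\item $B:=\Psi^{\T}\Psi$ satisfies $\sigma^2I\preceq B\preceq I$. Moreover, $X^{\T}BX\succeq\varrho^2I_p$ for every $X\in\STM pn$ with $F(X)\le F(X_0)+\varrho$.
\item $\|\Lambda_0\|\le L$ and $\beta\|\Psi X_0-Y_0\|\le2L$.
\end{enumerate}
\end{assumption}

The choices $D^f=0$ and $H^f=0$ give the two NEPv constructed in \cite{wwxl}, and the second is always available. The bound $B\preceq I$ is a normalization, and (iv) holds for $Y_0=\Psi X_0$, $\Lambda_0=0$. We call the second part of (iii) the \emph{rank condition}. It is automatic if $\Psi$ has full column rank, as in sparse PCA. Every problem can be brought to that form, by replacing $\Psi$ with $[\Psi^{\T},I_n]^{\T}/\sqrt2$ and $r$ with $(Y_1,Y_2)\mapsto r(\sqrt2\,Y_1)$.

\smallskip
{\bf Motivation and our contributions}.
In \cite{wwxl}, stopping SCF after $n_{\scf}$ steps is a way to save work. The exact and the truncated method are both analyzed for $\beta>1/\gamma$, whereas the experiments use a single SCF step and $\beta\ll1/\gamma$. The size of $\beta$ matters because the iterates move more slowly as $\beta$ grows. This suggests a question: \emph{how does the penalty that NEPvADMM needs depend on the number of SCF steps?}

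One might expect more accurate inner solves to help. In the worst case they do harm. Put
\begin{equation}\label{eq:nu}
\nu=\min\{n_{\scf},\ \sigma^{-2},\ \gamma^{-1}\},
\end{equation}
with $0^{-2}=\infty$. We prove that the critical penalty has order $\sqrt{\nu/\gamma}$.
\begin{enumerate}[(1)]
\item If $\beta\ge C_*\sqrt{\nu/\gamma}$ and $\gamma\le1/C_*$, the squared KKT residuals of the smoothed problem sum to $O(\beta)$ (Theorem~\ref{thm:main}). The constant $C_*$ is independent of $n_{\scf}$, $\sigma$ and $\gamma$. Neither an eigenvalue gap nor the NEPv Ansatz of \cite{wwxl} is assumed.
\item For every $n_{\scf}$, $\sigma$, $\gamma\le1$ and $\beta\le\frac14\sqrt{\nu/\gamma}$, there is a problem on the sphere $\STM13$, with $L=5$ and $\varrho=1/4$, on which the residual stays bounded away from zero (Theorem~\ref{thm:lower}).
\item An $\epsilon$-stationary point of \eqref{eq:prob} is found in $O(\sqrt\nu\,\epsilon^{-5/2})$ iterations, hence in $O(\epsilon^{-5/2})$ iterations when $n_{\scf}=1$ (Corollary~\ref{cor}).
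\end{enumerate}

The reason is that an SCF step carries a hidden proximal term, which keeps it short even in directions that $\Psi$ does not penalize. Repeating the step $n_{\scf}$ times weakens this term by a factor of $n_{\scf}$. The main difficulty is to control the nonlinear inner loop uniformly in $n_{\scf}$.

Our statement of the algorithm has one more $p\times p$ polar decomposition at the start of an SCF step than \cite[Algorithm~1]{wwxl}. It can be left out if $p=1$ or $\Psi^{\T}\Psi=I$ (Remark~\ref{rem:variants}). In general, leaving it out can make the minimizer unstable (Example~\ref{ex:align}).

\smallskip
{\bf Organization}.
Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:scf} states the algorithm and identifies the proximal term. Section~\ref{sec:conv} proves convergence and the complexity bound. Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl} concludes.

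\smallskip
{\bf Notation}.
For matrices, $\|\cdot\|$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product. Linear maps between matrix spaces carry the operator norm, and $B$ and $\Psi$ act on such spaces by left multiplication. The symmetric and skew-symmetric parts of a matrix are $\sym(\cdot)$ and $\skw(\cdot)$, and $\pol(\cdot)$ is an orthonormal polar factor. The projection onto the tangent space at $X$ is $\Pi_XW=W-X\sym(X^{\T}W)$. We write $N=n_{\scf}$ and
\[
\cK_t=\{X\in\STM pn: X^{\T}BX\succeq t^2I_p\}.
\]
Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $n,p,L,\varrho$. They may change from line to line.

\section{Literature Review}\label{sec:lit}

\subsection{Complexity Bounds}
For \eqref{eq:prob}, the Riemannian ADMM of Li, Ma and Srivastava \cite{lms} needs $O(\epsilon^{-4})$ iterations. Smoothing and primal--dual methods reach $O(\epsilon^{-3})$ \cite{br,yuan,zdls}. This is the best bound we have found in the literature for a single-loop method and general $r$. It is also the bound stated in \cite{wwxl}, under an eigenvalue gap on the whole manifold (see Remark~\ref{rem:gap}).

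ManPG \cite{cmsz} needs $O(\epsilon^{-2})$ outer iterations, but each solves a nonsmooth subproblem iteratively. Si, Deng and Huang \cite{sdh} obtain $O(\epsilon^{-2})$ for a single-loop ADMM under a structural condition on $r$. They show that the entrywise $\ell_1$-norm violates this condition when $p\ge2$. For that norm, exact ADMM without smoothing can fail at every large fixed penalty \cite[Proposition~A.1]{fixed}. The exponent $5/2$ is known for nonconvex--concave minimax problems over convex sets, through inexact proximal point schemes \cite{ljj,kmz}.

\subsection{Penalty Thresholds and SCF}
Nonconvex ADMM is usually analyzed with a penalty above a multiple of the smoothness constant of the last block, here $1/\gamma$ \cite{wyz}. Themelis and Patrinos \cite{tp} proved that this is necessary when the other block is arbitrary. For Douglas--Rachford splitting of a convex sum with a weakly convex term, Bayram and Selesnick \cite{bs} obtained a stepsize range given by the geometric mean of the smoothness and weak convexity constants. Both results concern exact subproblem solves. For quadratic $f$, the subproblem \eqref{eq:admmX} is an unbalanced Procrustes problem, which is NP-hard in general \cite{shu}. The SCF iteration for it is due to Zhang, Yang, Shen and Ying \cite{zysy}. Linearizations of SCF at a solution are studied in \cite{bll,luli}.

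Our proof uses three known ideas. A symmetric Gauss--Seidel sweep is a proximal step \cite{lst}. In convex ADMM, the difference of consecutive iterates decreases in a suitable norm \cite{hy}. A multiple of such a squared difference can be added to the augmented Lagrangian to obtain a potential \cite{hh}, as in the mixed potentials of Brayton and Moser \cite{bm}. To these we add estimates for the SCF loop that are uniform in $n_{\scf}$, and a truncation of the potential that makes those estimates sufficient.

\section{The SCF Step inside ADMM}\label{sec:scf}

\subsection{The Algorithm}
For $X\in\STM pn$, a symmetric $A\in\bbR^{n\times n}$ and $D\in\bbR^{n\times p}$, define $X^+=\scf(X;A,D)$ by
\begin{subequations}\label{eq:scf}
\begin{align}
\wtd X&=X\pol(X^{\T}D),\label{eq:scfa}\\
\what X&=\text{an orthonormal eigenbasis for the $p$ largest eigenvalues of }\notag\\
&\qquad H=A+D\wtd X^{\T}+\wtd XD^{\T},\label{eq:scfb}\\
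X^+&=\what X\pol(\what X^{\T}D).\label{eq:scfc}
\end{align}
\end{subequations}
Multiplying $(A,D)$ by a positive number does not change $X^+$. With $D_k=\Psi^{\T}(\beta Y_k-\Lambda_k)$, the update \eqref{eq:admmX} is
\begin{equation}\label{eq:inner}
X_{k,0}=X_k,\quad X_{k,i+1}=\scf\big(X_{k,i};\,-H^f(X_{k,i})-\beta B,\ D_k-D^f(X_{k,i})\big),\quad X_{k+1}=X_{k,N}.
\end{equation}
The alignment \eqref{eq:scfa} is the addition mentioned in the introduction. When $D^f=0$ it is needed only at $i=0$. There it makes $D_k^{\T}\wtd X$ symmetric, a property that the complexity theorem of \cite{wwxl} assumes of the first inner iterate.

Put $Z_k=\Prox_{\gamma r}(Y_k)$, and
\[
u_k=\beta(\Psi X_k-Y_k),\qquad h_k=\nabla f(X_k)+\Psi^{\T}\Lambda_k .
\]
The envelope $r_\gamma$ is convex and $L$-Lipschitz, its gradient is $\gamma^{-1}$-Lipschitz, and $0\le r-r_\gamma\le\gamma L^2$ \cite{beck}. For $k\ge1$, the optimality condition of \eqref{eq:admmY} gives
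\begin{equation}\label{eq:dual}
\Lambda_k=\nabla r_\gamma(Y_k)=(Y_k-Z_k)/\gamma\in\partial r(Z_k),\qquad u_k=\Lambda_k-\Lambda_{k-1}.
\end{equation}
Hence $\|\Lambda_k\|\le L$ and $\|u_k\|\le2L$ for all $k\ge0$. Since $\nabla r_\gamma$ is cocoercive,
\begin{equation}\label{eq:coco}
\ip{u_{k+1}}{Y_{k+1}-Y_k}\ge\gamma\|u_{k+1}\|^2\qquad(k\ge1).
\end{equation}
In view of \eqref{eq:dual}, the KKT residual of the smoothed problem is
\[
\res_k=\|\Pi_{X_k}h_k\|+\|\Psi X_k-Y_k\|.
\]
As in \cite{wwxl}, a triple $(X,Z,\Lambda)$ with $X\in\STM pn$ is an \emph{$\epsilon$-stationary point} of \eqref{eq:prob} if
\[
\|\Pi_X(\nabla f(X)+\Psi^{\T}\Lambda)\|^2+\dist(\Lambda,\partial r(Z))^2+\|\Psi X-Z\|^2\le\epsilon^2 .
\]

\subsection{The Hidden Proximal Term}
Let $X\in\cK_{\varrho/2}$. Complete $X$ to an orthogonal matrix $[X,X_\perp]$, and let $B_{ij}$ be the blocks of $B$ in this basis. A tangent vector at $X$ has the form $V=XK+X_\perp U$ with $K$ skew-symmetric. Define
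\[
\cB K=\skw(B_{11}K),\qquad \cC U=\skw(B_{12}U).
\]
Then $\cB$ is positive definite on skew-symmetric matrices, and $\cC^*K=B_{21}K$. The quadratic form
\begin{equation}\label{eq:q}
q_X(V)=\|\Psi V\|^2+\tr(UB_{11}U^{\T})+\ip{\cC U}{\cB^{-1}\cC U}
\end{equation}
does not depend on the choice of $X_\perp$. It is positive definite: $q_X(V)=0$ forces $U=0$, then $\Psi XK=0$, and then $K=0$. The first term of \eqref{eq:q} comes from the penalty in $\scrL$. We will see that SCF contributes the other two. Define $\cT=\cT(X)$ on $\bbR^{n\times p}$ by
\[
-\cT W=\arg\min_{V\text{ tangent at }X}\ \big\{\ip WV+\tfrac12q_X(V)\big\}.
\]
This map is self-adjoint and positive semidefinite, and its range is the tangent space. Let $\Theta=\cT^{1/2}$.

\begin{lemma}\label{lem:T}
Let $X,X'\in\cK_{\varrho/2}$, and let $\cT',\Theta'$ be the maps at $X'$. For all $a,a'\in\bbR^{n\times p}$,
\begin{gather}
c\,\Pi_X\preceq\Theta\preceq C\,\Pi_X,\qquad c\sigma^2\Pi_X\preceq\Theta B\Theta\preceq\Pi_X,\qquad \|\Theta'-\Theta\|\le C\|X'-X\|,\label{eq:T}\\
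|\ip{a'}{(\cT'-\cT)a}|\le C\|X'-X\|\big(\|\Theta'a'\|\,\|a\|+\|a'\|\,\|\Theta a\|\big).\label{eq:dT}
\end{gather}
\end{lemma}

\begin{proof}
The admissible pairs $(X,B)$ form a compact set. Near this set, $\cT$ and
$\Theta=(\cT+I-\Pi_X)^{1/2}-(I-\Pi_X)$
are smooth functions of $(X,B)$. This gives the first and third parts of \eqref{eq:T}, and also $\Theta B\Theta\succeq\sigma^2\cT\succeq c\sigma^2\Pi_X$. The upper bound on $\Theta B\Theta$ follows from $\|\Psi\cT a\|^2\le q_X(\cT a)=\|\Theta a\|^2$. Finally, $\cT'-\cT=\Theta'(\Theta'-\Theta)+(\Theta'-\Theta)\Theta$ gives \eqref{eq:dT}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $X\in\cK_{\varrho/2}$, let $E\in\bbR^{n\times n}$ be symmetric, and let $W\in\bbR^{n\times p}$, with $\|E\|+\|W\|\le c$. Put $G=EX+W$ and $X^+=\scf(X;-B-E,BX-W)$. Then the $p$th and $(p+1)$st eigenvalues of $H$ in \eqref{eq:scfb} differ by at least $\varrho^2/8$, and
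\begin{equation}\label{eq:model}
\|X^+-X+\cT G\|\le C(\|E\|+\|W\|)\,\|\Pi_XG\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $D=BX-W$. At $E=0$, $W=0$ we have $X^{\T}D=B_{11}\succeq\frac14\varrho^2I$, so $\wtd X=X$. In the basis $[X,X_\perp]$,
\begin{equation}\label{eq:block}
H=-B+BXX^{\T}+XX^{\T}B=\diag(B_{11},-B_{22}).
\end{equation}
This matrix has a gap of at least $\varrho^2/4$, and $X$ spans its dominant eigenspace. Spectral projectors are smooth where there is a gap, polar factors are smooth at full column rank, and $X^+=\pol(\what X\what X^{\T}D)$. By compactness, the gap bound holds for small $(E,W)$, and $X^+(E,W)$ has uniformly bounded second derivatives there.

Suppose first that $\Pi_XG=0$. Then $X^{\T}W$ is symmetric, so $X^{\T}D\succ0$ and $\wtd X=X$. The columns of $HX=-G+XD^{\T}X$ lie in the range of $X$. Thus $H$ is block diagonal and close to \eqref{eq:block}, and $X^+=X$. For general $(E,W)$ this shows that $X^+(E,W-\Pi_XG)=X$. The mean value theorem then gives
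\[
X^+(E,W)-X=\partial_WX^+(0,0)[\Pi_XG]+O\big((\|E\|+\|W\|)\|\Pi_XG\|\big).
\]

It remains to show that $\partial_WX^+(0,0)=-\cT$. Let $E=0$ and $W=XW_1+X_\perp W_2$. To first order in $W$, write $\wtd X=X(I+\wtd K)$ and $X^+=X(I+K)+X_\perp U$, with $\wtd K$ and $K$ skew-symmetric. The $(2,1)$ block of $H$ is then $-W_2-B_{21}\wtd K$. The symmetry of $\wtd X^{\T}D$, the $H$-invariance of the range of $X^+$, and the symmetry of $(X^+)^{\T}D$ give, in turn,
\begin{equation}\label{eq:sgs}
\cB\wtd K=-\skw W_1,\qquad B_{22}U+UB_{11}=-W_2-\cC^*\wtd K,\qquad \cB K+\cC U=-\skw W_1 .
\end{equation}
The first and third equations give $\wtd K=K+\cB^{-1}\cC U$. The second becomes
\[
\cC^*K+B_{22}U+UB_{11}+\cC^*\cB^{-1}\cC U=-W_2 .
\]
Together with the third, this says that $V=XK+X_\perp U$ minimizes $\ip WV+\frac12q_X(V)$.
\end{proof}

\begin{remark}\label{rem:variants}
Section~\ref{sec:conv} uses the SCF step only through \eqref{eq:model}, so its results hold for two variants. First, if $p=1$ or $B=I$, then $\cC=0$ and $\wtd K$ does not affect $(K,U)$. In these cases \eqref{eq:scfa} can be omitted.

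Second, if $B=I$, then $\cT G=X\skw(X^{\T}G)+\frac12(I-XX^{\T})G$. The columns of $\cT G$ therefore lie in the span of those of $X$ and $\Pi_XG$. If the SCF step is compressed to a subspace containing this span, Lemma~\ref{lem:step} in that subspace again gives \eqref{eq:model}. (If the subspace has dimension $p$, then \eqref{eq:scfb} is void.) For $B=I$, this covers the LOCG-accelerated method \cite[Algorithm~3]{wwxl} with one inner step.
\end{remark}

\begin{remark}\label{rem:gap}
Lemma~\ref{lem:step} will give a gap of order $\beta$ at the iterates. Such a gap need not exist on the whole manifold. Let $\Psi=I$, $f(X)=-\frac12\tr(X^{\T}MX)$ and $n>2p$. At $X=-\pol(D_k)$, the matrix $D_kX^{\T}+XD_k^{\T}$ is negative semidefinite of rank at most $p$. By Weyl's inequalities, the gap of $M-\beta I+D_kX^{\T}+XD_k^{\T}$ is then at most $\lambda_{\max}(M)-\lambda_{\min}(M)$, however large $\beta$ is.
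\end{remark}

\section{Convergence and Iteration Complexity}\label{sec:conv}
Assumption~\ref{as} is in force throughout this section.

\subsection{Descent in the Inner Loop}
Fix $k\ge0$ with $X_k\in\cK_\varrho$. Up to an additive constant,
\begin{equation}\label{eq:phi}
\phi_k(X)=f(X)+\ip{\Lambda_k+u_k}{\Psi X}+\tfrac\beta2\|\Psi(X-X_k)\|^2 .
\end{equation}
Write $X^i=X_{k,i}$, let $\cT_i,\Theta_i$ be the maps at $X^i$, and put
\[
G_i=\nabla\phi_k(X^i),\qquad t_i=\|\Theta_iG_i\|,\qquad \xi_i=\beta(X^i-X^0).
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:Gi}
G_0=h_k+\Psi^{\T}u_k,\quad G_i=G_0+B\xi_i+\nabla f(X^i)-\nabla f(X^0),\quad \|G_i\|\le4L+\|\Psi\xi_i\|.
\end{equation}

\begin{lemma}\label{lem:desc}
If $\beta\ge C$, then all $X^i$ lie in $\cK_{\varrho/2}$, and
\begin{equation}\label{eq:desc}
\|\xi_{i+1}-\xi_i\|\le Ct_i,\qquad \beta\big[\phi_k(X^i)-\phi_k(X^{i+1})\big]\ge t_i^2/4 .
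\end{equation}
Moreover, $\xi_{i+1}-\xi_i=-\cT_iG_i+R_i$, where for every $a\in\bbR^{n\times p}$,
\begin{equation}\label{eq:R}
\|R_i\|\le\frac C\beta(1+\|G_i\|)t_i,\qquad
|\ip a{R_i}|\le\frac{Ct_i}\beta\Big[(1+\|G_i\|)\|\Theta_ia\|+\|a\|t_i\Big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose inductively that $\phi_k(X^i)\le\phi_k(X^0)$. The first two terms of \eqref{eq:phi} vary by at most $C$ on the manifold, so $\|\Psi(X^i-X^0)\|\le C\beta^{-1/2}$. Hence $X^i\in\cK_{\varrho/2}$ and $\|G_i\|\le C\beta^{1/2}$.

Divide the data in \eqref{eq:inner} by $\beta$. The step is then that of Lemma~\ref{lem:step}, with $E=H^f(X^i)/\beta$ and $EX^i+W=G_i/\beta$. Since $\|E\|+\|W\|\le C(1+\|G_i\|)/\beta\le C\beta^{-1/2}$, the lemma applies. It gives the first bounds in \eqref{eq:R} and \eqref{eq:desc}.

For $X,X'\in\STM pn$ we have $(I-\Pi_X)(X'-X)=-\frac12X(X'-X)^{\T}(X'-X)$. So the normal component of $R_i$ has norm at most $Ct_i^2/\beta$. Splitting $a$ into its tangent and normal parts gives the second bound in \eqref{eq:R}.

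Finally, let $\zeta=\xi_{i+1}-\xi_i$. Using \eqref{eq:R} with $a=G_i$, and $\|\Psi\cT_iG_i\|\le t_i$, we get
\[
\beta\big[\phi_k(X^{i+1})-\phi_k(X^i)\big]\le\ip{G_i}\zeta+\tfrac12\|\Psi\zeta\|^2+\tfrac L{2\beta}\|\zeta\|^2\le\big(-1+\tfrac12+C\beta^{-1/2}\big)t_i^2 .
\]
This proves \eqref{eq:desc} and closes the induction.
\end{proof}

We measure the progress of the inner loop by
\begin{equation}\label{eq:d}
d_j=\big(\beta[\phi_k(X^0)-\phi_k(X^j)]\big)^{1/2}.
\end{equation}
By Lemma~\ref{lem:desc}, $d_j$ is nondecreasing and $\sum_{i<j}t_i^2\le4d_j^2$.

\subsection{A Linear Model of the Inner Loop}
Put
\[
\nu_0=\min\{N,\sigma^{-2}\}\ge1,\qquad \eta=\nu_0/\beta .
\]
We use the following fact twice. If $x_0,\dots,x_{j-1}\ge0$ and $j\le N$, then
\begin{equation}\label{eq:l1}
\sum_ix_i\le C\sqrt{\nu_0}\,\Big(\sum_ix_i^2\Big)^{1/2},
\end{equation}
provided that $\nu_0=N$, or that $\nu_0=\sigma^{-2}$ and $x_{i+1}\le(1-c\sigma^2)x_i$ for all $i$. The first case is the Cauchy--Schwarz inequality. In the second, $(\sum_ix_i)^2\le2\sum_ix_i\sum_{l\ge i}x_l\le2(c\sigma^2)^{-1}\sum_ix_i^2$.

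If we freeze $\cT$ and $\nabla f$ and drop $R_i$, the inner loop becomes $\xi_{i+1}=\xi_i-\cT(G_0+B\xi_i)$. Its solution is $\xi_j=-\cS_jG_0$, where
\begin{equation}\label{eq:S}
\cS_j=\Theta\sum_{i<j}(I-\Theta B\Theta)^i\,\Theta,\qquad \cS_{j+1}=(I-\cT B)\cS_j+\cT .
\end{equation}
By \eqref{eq:T}, $0\preceq\cS_j\preceq\cS_{j+1}$. For $a\in\bbR^{n\times p}$ define
\[
|a|_j=\ip a{\cS_ja}^{1/2},\qquad a^{(i)}=(I-B\cT)^ia=a-B\cS_ia .
\]

\begin{lemma}\label{lem:S}
Let $X\in\cK_{\varrho/2}$ and $i\le j\le N$. Then $0\preceq\Psi\cS_j\Psi^{\T}\preceq I$, and
\begin{gather}
\|\Psi\cS_ja\|\le|a|_j,\qquad |\Psi^{\T}v|_j\le\|v\|,\qquad |a|_j\le C\sqrt{\nu_0}\,\|a\|,\label{eq:S1}\\
\|a^{(i)}\|\le\|a\|+|a|_j,\qquad \sum_{l<j}\|\Theta a^{(l)}\|\le C\sqrt{\nu_0}\,|a|_j .\label{eq:S2}
\end{gather}
If $|\cdot|'_N$ is the seminorm at another point $X'\in\cK_{\varrho/2}$, then
\begin{equation}\label{eq:S3}
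\big|\,|a|'_N-|a|_N\big|\le C\sqrt{\nu_0}\,\|X'-X\|\,\big(\|a\|+|a|_N+|a|'_N\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $I-\Psi\cS_j\Psi^{\T}=(I-\Psi\cT\Psi^{\T})^j$, and $0\preceq\Psi\cT\Psi^{\T}\preceq I$ by \eqref{eq:T}. This proves the first claim, so $\|\Psi\cS_j^{1/2}\|\le1$. The first two bounds in \eqref{eq:S1} and the first in \eqref{eq:S2} follow.

On the tangent space, $0\preceq I-\Theta B\Theta\preceq(1-c\sigma^2)I$. Hence $\|\cS_j\|\le C\nu_0$, which completes \eqref{eq:S1}. Since $\Theta a^{(l)}=(I-\Theta B\Theta)^l\Theta a$, the numbers $x_l=\|\Theta a^{(l)}\|$ satisfy $x_{l+1}\le(1-c\sigma^2)x_l$ and $\sum_{l<j}x_l^2\le|a|_j^2$. Now \eqref{eq:l1} completes \eqref{eq:S2}.

By \eqref{eq:S}, $\cS'_{j+1}-\cS_{j+1}=(I-\cT'B)(\cS'_j-\cS_j)+(\cT'-\cT)(I-B\cS_j)$. Therefore
\[
(|a|'_N)^2-|a|_N^2=\sum_{i<N}\big\langle(I-B\cT')^{N-1-i}a,\ (\cT'-\cT)a^{(i)}\big\rangle .
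\]
Apply \eqref{eq:dT}, and then \eqref{eq:S2} at both points. The right-hand side has modulus at most $|a|_N+|a|'_N$ times the right-hand side of \eqref{eq:S3}. This proves \eqref{eq:S3}.
\end{proof}

Return to the inner loop at $X^0=X_k$, and take $\cT$, $\Theta$, $\cS_j$ and $|\cdot|_j$ at this point. Put $s_j=|G_0|_j$. The next lemma shows that the linear model has relative error $O(\eta)$, in the quantities we need, for as long as $s_j$ stays bounded.

\begin{lemma}\label{lem:comp}
For each $M\ge1$ there is $C_M$, depending only on $M,n,p,L,\varrho$, with the following property. If $\eta\le1/C_M$, $j\le N$ and $s_j\le M$, then
\begin{equation}\label{eq:comp}
\tfrac12s_j\le d_j\le2s_j,\qquad \sqrt{\nu_0}\,\|X^j-X^0\|\le C_M\eta\,d_j,\qquad \|\Psi(\xi_j+\cS_jG_0)\|\le C_M\eta\,d_j .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, constants may depend on $M$, but not on $C_M$. Lemma~\ref{lem:desc} applies because $\beta\ge1/\eta$. We use induction on $j$, the case $j=0$ being trivial. Since $s_i\le s_j$, we may assume \eqref{eq:comp} for all $i<j$. For these $i$ it gives $d_i\le2M$ and $\|\Psi\xi_i\|\le s_i+d_i\le3M$. By \eqref{eq:Gi}, $\|G_i\|\le C$, and so $t_i\le C$. Put $\tau=(\sum_{i<j}t_i^2)^{1/2}$. Then
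\[
\tau\le2d_j,\qquad \tau^2\le4d_{j-1}^2+t_{j-1}^2\le C .
\]

\emph{Step 1: the length of the path.} For $i+1<j$, \eqref{eq:Gi} and Lemma~\ref{lem:desc} give $G_{i+1}=(I-B\cT_i)G_i+O(t_i/\beta)$. Also $\|\Theta_{i+1}-\Theta_i\|\le Ct_i/\beta$. Hence
\[
t_{i+1}\le(1-c\sigma^2+C/\beta)\,t_i .
\]
If $\nu_0=\sigma^{-2}$, then $1/\beta=\eta\sigma^2$, and for small $\eta$ the factor is at most $1-c\sigma^2/2$. Thus \eqref{eq:l1} applies in either case. With $\Delta=\sqrt{\nu_0}\,\tau/\beta$, we obtain
\begin{equation}\label{eq:length}
\sum_{i<j}t_i\le C\sqrt{\nu_0}\,\tau,\qquad \max_{i\le j}\|X^i-X^0\|\le C\Delta .
\end{equation}
Since $\sqrt{\nu_0}\,\Delta=\eta\tau$, the middle bound in \eqref{eq:comp} follows.

\emph{Step 2: the error of the model.} Let $e_i=\xi_i+\cS_iG_0$. By \eqref{eq:Gi} and \eqref{eq:S}, $e_0=0$ and $e_{i+1}=(I-\cT B)e_i+w_i$, where
\[
w_i=(\cT-\cT_i)G_i-\cT\big(\nabla f(X^i)-\nabla f(X^0)\big)+R_i .
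\]
For $i<j$ and every $a$,
\[
|\ip a{w_i}|\le C\Delta\big(\|\Theta a\|+\|a\|t_i\big).
\]
Indeed, for the first term of $w_i$ this is \eqref{eq:dT}, and for the second it follows from \eqref{eq:length}. For the third, use \eqref{eq:R} together with $t_i/\beta\le\Delta$ and $\|\Theta_ia\|\le\|\Theta a\|+C\Delta\|a\|$.

Now $\ip a{e_j}=\sum_{i<j}\ip{a^{(j-1-i)}}{w_i}$. By \eqref{eq:S2}, \eqref{eq:length} and $\tau\le C$,
\[
|\ip a{e_j}|\le C\eta\tau\big(|a|_j+\|a\|\tau\big).
\]
Taking $a=\Psi^{\T}v$ with $\|v\|=1$, and then $a=G_0$, gives
\begin{equation}\label{eq:e}
\|\Psi e_j\|\le C\eta\tau,\qquad |\ip{G_0}{e_j}|\le C\eta\tau(s_j+\tau).
\end{equation}
This proves the last bound in \eqref{eq:comp}.

\emph{Step 3: the decrease.} By \eqref{eq:phi}, $d_j^2=-\ip{G_0}{\xi_j}-\frac12\|\Psi\xi_j\|^2+O(\beta\Delta^2)$, and $\beta\Delta^2=\eta\tau^2$. Substitute $\xi_j=e_j-\cS_jG_0$ and use \eqref{eq:e} to get
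\[
d_j^2=s_j^2-\tfrac12\|\Psi\cS_jG_0\|^2+O\big(\eta(s_j^2+d_j^2)\big).
\]
Since $\|\Psi\cS_jG_0\|\le s_j$, we have $\frac12s_j\le d_j\le2s_j$ for small $\eta$. None of the constants depended on $C_M$ or $j$, so a large enough $C_M$ closes the induction.
\end{proof}

\subsection{The Outer Loop}
Let $d_{(k)}$ be the number $d_N$ of \eqref{eq:d} at outer iteration $k$, and let $\scrL_k=\scrL(X_k,Y_k,\Lambda_k)$. The subproblem \eqref{eq:admmY} is $\beta$-strongly convex, so
\begin{equation}\label{eq:AL}
\beta(\scrL_{k+1}-\scrL_k)\le-d_{(k)}^2-\tfrac12\beta^2\|Y_{k+1}-Y_k\|^2+\|u_{k+1}\|^2 .
\end{equation}
The usual analysis absorbs the last term into the one before it, which requires $\beta\gamma$ to be large. We absorb it instead into the decrease of
\[
\cE_k=|h_k|_N^2+\|u_k\|^2-|\Psi^{\T}u_k|_N^2,
\]
where the seminorm is taken at $X_k$. By \eqref{eq:S1}, $|h_k|_N^2\le\cE_k\le|h_k|_N^2+4L^2$. The linear model is accurate only for bounded $\cE_k$. When $\cE_k$ is large, however, the inner loop alone makes enough progress.

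\begin{lemma}\label{lem:energy}
Let $k\ge1$, $X_k\in\cK_\varrho$ and $\eta\le c$.
\begin{enumerate}[{\rm(a)}]
\item If $\cE_k\ge144L^2$, then $d_{(k)}\ge2\|u_{k+1}\|$.
\item If $\cE_k<144L^2$, then
\[
\cE_{k+1}\le\cE_k-2\beta\gamma\|u_{k+1}\|^2+C\eta\big(d_{(k)}^2+\|u_k\|^2+\|u_{k+1}\|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d=d_{(k)}$, $u=u_k$, $u'=u_{k+1}$ and $h=h_k$. Let $|\cdot|$ and $|\cdot|'$ be the seminorms $|\cdot|_N$ at $X_k$ and $X_{k+1}$. The latter is defined, by Lemma~\ref{lem:desc}. From \eqref{eq:Gi} and \eqref{eq:S1}, $s_N$ and $|h|$ differ by at most $\|u\|\le2L$.

(a) Here $|h|\ge11L$, so $s_N\ge9L$. Let $j$ be the first index with $s_j\ge8L$. By \eqref{eq:S}, $s_j^2\le s_{j-1}^2+\|\Theta G_0\|^2\le C$. Lemma~\ref{lem:comp} gives $d\ge d_j\ge4L\ge2\|u'\|$.

(b) Here $s_N\le14L$, so Lemma~\ref{lem:comp} applies with $j=N$. With $e=\xi_N+\cS_NG_0$, it gives
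\begin{equation}\label{eq:use}
d\le28L,\quad |h|\le2d+\|u\|,\quad \sqrt{\nu_0}\,\|X_{k+1}-X_k\|\le C\eta d,\quad \|\Psi e\|\le C\eta d .
\end{equation}
Suppose that $\|a\|+|a|\le C$. For small $\eta$, \eqref{eq:S3} and \eqref{eq:use} show first that $|a|'\le C$, and then that $|a|'$ and $|a|$ differ by at most $C\eta d$. This applies to $a=\Psi^{\T}u'$ and to $a=h+\Psi^{\T}u'$. Moreover,
\[
|h_{k+1}-h-\Psi^{\T}u'|'=|\nabla f(X_{k+1})-\nabla f(X_k)|'\le C\eta d
\]
by \eqref{eq:S1}. Consequently
\begin{align}
\cE_{k+1}&\le|h+\Psi^{\T}u'|^2+\|u'\|^2-|\Psi^{\T}u'|^2+C\eta d\,(d+\|u\|+\|u'\|)\notag\\
&=|h|^2+2\ip{u'}{\Psi\cS_Nh}+\|u'\|^2+C\eta d\,(d+\|u\|+\|u'\|).\label{eq:E1}
\end{align}
Let $\cJ=I-\Psi\cS_N\Psi^{\T}$. Then $0\preceq\cJ\preceq I$ and $\cE_k=|h|^2+\ip u{\cJ u}$. Also
\[
\beta(Y_{k+1}-Y_k)=\Psi\xi_N+u-u'=-\Psi\cS_Nh+\cJ u-u'+\Psi e .
\]
Insert this into \eqref{eq:coco} to get
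\[
2\ip{u'}{\Psi\cS_Nh}+\|u'\|^2\le2\ip{u'}{\cJ u}-\|u'\|^2-2\beta\gamma\|u'\|^2+2\ip{u'}{\Psi e}.
\]
Here $2\ip{u'}{\cJ u}-\|u'\|^2\le\|\cJ u\|^2\le\ip u{\cJ u}$, and the last term is at most $C\eta d\|u'\|$. Substitution in \eqref{eq:E1} proves (b).
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there are constants $C_*$ and $C$, depending only on $n,p,L,\varrho$, with the following property. Let $n_{\scf}\ge1$ be arbitrary and let $\nu$ be given by \eqref{eq:nu}. If
\[
0<\gamma\le1/C_*\qquad\text{and}\qquad\beta\ge C_*\sqrt{\nu/\gamma},
\]
then the iterates of \eqref{eq:admm}, \eqref{eq:inner} satisfy
\[
\sum_{k=1}^\infty\res_k^2\le C\beta .
\]
In particular, every accumulation point of the bounded sequence $(X_k,Y_k,\Lambda_k)$ is a KKT point of the smoothed problem.
\end{theorem}

\begin{proof}
Take $C_*\ge2$ large. Since $1\le\nu\le1/\gamma$, we have $\beta\ge C_*\nu\ge C_*$ and $\beta^2\gamma\ge C_*^2\nu$. We first define a potential $P_k$ such that
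\begin{equation}\label{eq:P}
P_{k+1}\le P_k-\tfrac12\big(d_{(k)}^2+\|u_{k+1}\|^2\big)\qquad\text{whenever $k\ge1$ and $X_k\in\cK_\varrho$.}
\end{equation}

Suppose that $\nu=1/\gamma$. Then $\beta\gamma\ge2$, and \eqref{eq:coco} gives $\beta\|Y_{k+1}-Y_k\|\ge2\|u_{k+1}\|$. By \eqref{eq:AL}, $P_k=\beta\scrL_k$ satisfies \eqref{eq:P}.

Otherwise $\nu=\nu_0$, so $\eta\le1/C_*$ and $\eta/(\beta\gamma)\le1/C_*^2$. Put
\[
P_k=\beta\scrL_k+\frac{\min\{\cE_k,144L^2\}}{\beta\gamma}+\frac14\|u_k\|^2 .
\]
In case (a) of Lemma~\ref{lem:energy}, the middle term cannot increase. By \eqref{eq:AL},
\[
P_{k+1}-P_k\le-d_{(k)}^2+\tfrac54\|u_{k+1}\|^2\le-\tfrac12d_{(k)}^2-\tfrac34\|u_{k+1}\|^2 .
\]
In case (b), the middle term increases by at most $(\cE_{k+1}-\cE_k)/(\beta\gamma)$. For large $C_*$ this is at most $-2\|u_{k+1}\|^2+\frac14(d_{(k)}^2+\|u_k\|^2+\|u_{k+1}\|^2)$. Hence
\[
P_{k+1}-P_k\le-\tfrac34d_{(k)}^2-\tfrac12\|u_{k+1}\|^2 .
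\]
This proves \eqref{eq:P}.

Next we show that all $X_k$ lie in $\cK_\varrho$. The bounds on $\Lambda_k$ and $u_k$ give $|\scrL_k-F(X_k)|\le C(\gamma+1/\beta)$. Thus $\scrL_k$ and $P_k/\beta$ are both within $C/C_*$ of $F(X_k)$. The rank condition gives $X_0\in\cK_\varrho$. By \eqref{eq:AL}, $\scrL_1\le\scrL_0+4L^2/\beta$, so $F(X_1)\le F(X_0)+C/C_*$ and $X_1\in\cK_\varrho$. If $X_1,\dots,X_k\in\cK_\varrho$, then $P_{k+1}\le P_1$, and
\[
F(X_{k+1})\le F(X_1)+C/C_*\le F(X_0)+\varrho .
\]
Hence $X_{k+1}\in\cK_\varrho$.

We may now sum \eqref{eq:P}. As $F$ varies by at most $C$ on the manifold, $\sum_{k\ge1}(d_{(k)}^2+\|u_k\|^2)\le C\beta$. Finally, \eqref{eq:Gi}, \eqref{eq:T} and \eqref{eq:desc} give $\|\Pi_{X_k}h_k\|\le Cd_{(k)}+\|u_k\|$, and $\|\Psi X_k-Y_k\|=\|u_k\|/\beta$.
\end{proof}

\begin{corollary}\label{cor}
Let $0<\epsilon\le2L/C_*$, $\gamma=\epsilon/(2L)$ and $\beta=C_*\sqrt{\nu/\gamma}$. Then $(X_k,Z_k,\Lambda_k)$ is an $\epsilon$-stationary point of \eqref{eq:prob} for some
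\[
k\le C\min\big\{\sqrt{n_{\scf}}\,\epsilon^{-5/2},\ \sigma^{-1}\epsilon^{-5/2},\ \epsilon^{-3}\big\}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\res_k\le\epsilon/2$ for some $1\le k\le C\beta/\epsilon^2$. By \eqref{eq:dual}, $\Lambda_k\in\partial r(Z_k)$ and $\|Y_k-Z_k\|\le\gamma L=\epsilon/2$.
\end{proof}

For $n_{\scf}=1$, an iteration uses one gradient of $f$, one proximal mapping of $r$, one symmetric eigenvalue problem and two $p\times p$ polar decompositions. By the reformulation in Section~\ref{sec:intro}, the bound $O(\epsilon^{-5/2})$ is available for every $\Psi$.

\section{Sharpness}\label{sec:sharp}

\subsection{Below the Critical Penalty}

\begin{theorem}\label{thm:lower}
Let $n_{\scf}\ge1$, $\sigma\in[0,1]$, $0<\gamma\le1$ and $0<\beta\le\frac14\sqrt{\nu/\gamma}$. There are a problem \eqref{eq:prob} on $\STM13$ with quadratic $f$, and a starting point, that satisfy Assumption~\ref{as} with this $\sigma$, $L=5$ and $\varrho=1/4$, and for which $\inf_k\res_k>0$.
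\end{theorem}

\begin{proof}
\emph{The problem.} Identify $\bbR^3$ with $\bbR\times\bbC$ and write $X=(x,z)$. For $w\in(0,1)$ and $\mu\in(0,1]$, let
\begin{gather*}
f(X)=-\tfrac\mu2|z|^2,\qquad \Psi X=\big(x,\ \sqrt w\,z,\ \sigma\sqrt{1-w}\,z\big)\in\bbR\times\bbC\times\bbC,\\
r(y_0,y_1,y_2)=|y_1|+4\max\{0,\tfrac12-y_0\},
\end{gather*}
with $H^f=-\mu\diag(0,1,1)$ and $D^f=0$. Then $B=\diag(1,b,b)$, where $b=w+\sigma^2(1-w)\in[\sigma^2,1]$. We have $F=0$ at $X_*=(1,0)$, and $F\ge1/2$ wherever $x\le1/4$. So Assumption~\ref{as} holds for all starting points close enough to $(X_*,\Psi X_*,0)$.

\emph{The iteration near $X_*$.} Put $\delta=\beta\gamma$, and note that $\delta\le\frac14\sqrt{\nu\gamma}\le\frac14$. Near $\Psi X_*$ we have $r_\gamma(y)=|y_1|^2/(2\gamma)$. Consider states with $\Lambda_k=(0,\lambda_k,0)$ and $u_k=(0,\lambda_k-\lambda_{k-1},0)$. The iteration preserves this form, and
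\begin{equation}\label{eq:lam}
(1+\delta)\lambda_{k+1}=\lambda_k+\beta\sqrt w\,z_{k+1}.
\end{equation}
Let $\what\lambda_k=2\lambda_k-\lambda_{k-1}$. Then $D_k/\beta=(x_k,v)$, where $v=bz_k-\sqrt w\,\what\lambda_k/\beta$.

At the point $(X_*,\Psi X_*,0)$, the matrix in \eqref{eq:scfb} is $\beta\diag(1,\mu/\beta-b,\mu/\beta-b)$. Our parameters will satisfy $g:=1+b-\mu/\beta>0$. Its top eigenvalue is then simple, and first-order perturbation shows that an inner step is $z\mapsto(z+v)/g$ up to higher-order terms. After $N$ steps we obtain $z_{k+1}=\Phi(z_k,\what\lambda_k;\mu)$. The map $\Phi$ is smooth near $(z,\what\lambda)=(0,0)$, vanishes there, and commutes with multiplication of $(z,\what\lambda)$ by unit complex numbers. Its linear part is
\begin{equation}\label{eq:lin}
z+\frac{s(\mu)}\beta\big(\mu z-\sqrt w\,\what\lambda\big),\qquad s(\mu)=\sum_{j=1}^Ng^{-j}.
\end{equation}

\emph{The parameters.} At $\mu_0=2\beta w$ we have $g=(1+\sigma^2)(1-w)>0$. As $w$ increases from $0$ to $1$, the product $w\,s(\mu_0)$ increases from $0$ to $\infty$. Fix $w$ with $w\,s(\mu_0)=\delta$. By Bernoulli's inequality,
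\[
s(\mu_0)\ge\sum_{j=1}^N(1+\sigma^2)^{-j}\ge\frac N{1+N\sigma^2}\ge\frac\nu2 .
\]
Therefore $\mu_0\le4\beta^2\gamma/\nu\le1/4$, and every $\mu$ near $\mu_0$ is admissible.

\emph{A rotating orbit.} For $\alpha\in\bbR$ and $\omega=e^{\mathrm i\theta}$, try
\[
z_k=\alpha\omega^k,\qquad \lambda_k=\frac{\beta\sqrt w\,\omega}{(1+\delta)\omega-1}\,z_k .
\]
These satisfy \eqref{eq:lam}, and $\what\lambda_k=\beta\sqrt w\,\chi z_k$ with $\chi=(2\omega-1)/((1+\delta)\omega-1)$. By rotational symmetry, for small $\alpha\ne0$ they form an orbit if and only if
\[
\Xi(\alpha,\theta,\mu):=\frac{(1+\delta)\omega-1}\omega\Big(\omega-\frac{\Phi(\alpha,\beta\sqrt w\,\chi\alpha;\mu)}\alpha\Big)=0 .
\]
The function $\Xi$ extends smoothly to $\alpha=0$. With $a_1=s(\mu)\mu/\beta$ and $a_2=s(\mu)w$, formula \eqref{eq:lin} gives
\begin{align*}
\operatorname{Im}\Xi(0,\theta,\mu)&=(\delta-a_1+a_2)\sin\theta,\\
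\operatorname{Re}\Xi(0,\theta,\mu)&=(2+\delta+a_1-a_2)\cos\theta-1-(1+a_1)(1+\delta)+2a_2 .
\end{align*}
At $\mu=\mu_0$ we have $a_1=2\delta$ and $a_2=\delta$. Both expressions then vanish at the angle $\theta_0\in(0,\pi/2)$ defined by
\[
\cos\theta_0=\frac{2+\delta+2\delta^2}{2+2\delta}<1 .
\]
At $(0,\theta_0,\mu_0)$ we have $\partial_\theta\operatorname{Im}\Xi=0$ and $\partial_\theta\operatorname{Re}\Xi\ne0$. Also $\partial_\mu\operatorname{Im}\Xi\ne0$, because $a_1-a_2=s(\mu)(\mu/\beta-w)$ is a product of two positive factors with positive derivatives. The Jacobian in $(\theta,\mu)$ is thus nonsingular.

By the implicit function theorem, for each small $\alpha>0$ the equation $\Xi=0$ has a solution $(\theta,\mu)$ near $(\theta_0,\mu_0)$. Along the resulting orbit, $\res_k\ge|\lambda_k-\lambda_{k-1}|/\beta$, which is a positive constant.
\end{proof}

\subsection{Three Examples}
Each of the following examples is a single problem, independent of $\beta$ and $\gamma$.

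\begin{example}[An exact solve is worse than one SCF step]\label{ex:exact}
On the circle $\STM12$, let
\[
\Psi X=x_1,\qquad f(X)=(x_1-\tfrac12)x_2,\qquad r(y)=4|y-\tfrac12|.
\]
Put $t=x_1-\frac12$. Since $F\ge3|t|$, the minimizers are the two points with $t=0$, and the rank condition holds with $\varrho=1/4$ whenever $F(X_0)\le1/2$. By Corollary~\ref{cor}, one SCF step with $\beta=O(\epsilon^{-1/2})$ yields an $\epsilon$-stationary point. The proof of Theorem~\ref{thm:main} shows that this point has $|t|\le1/4$.

Now solve \eqref{eq:admmX} globally, with any $\beta\ge13$, any $\gamma$ and any starting point. We claim that no iterate with $k\ge1$ and $|t|\le1/4$ is $\epsilon$-stationary unless $\beta>1/(4\epsilon)$.

Minimizing $f$ over the sign of $x_2$ gives $\psi(t)=-|t|\,(1-(t+\frac12)^2)^{1/2}$. The iterate's value of $t$ minimizes $\psi$ plus a quadratic with second derivative $\beta$. If $|t|\le1/(4\beta)$, comparison with $t\pm1/\beta\in[-0.1,0.1]$ gives
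\[
0\le\psi(t+1/\beta)+\psi(t-1/\beta)-2\psi(t)+1/\beta\le(-1.6+0.5+1)/\beta,
\]
which is false. So $|t|>1/(4\beta)$. If $Z_k=\frac12$, then $|\Psi X_k-Z_k|>1/(4\beta)$. Otherwise $|\Lambda_k|=4$, and $\|\Pi_{X_k}h_k\|=|(x_2+\Lambda_k)x_2-tx_1|>1$ because $|x_2|>0.66$. This proves the claim.
\end{example}

\begin{example}[The role of the rank condition]\label{ex:rank}
On $\STM12$, let $\Psi X=x_1$, $f(X)=x_1x_2$, $r(y)=4|y|$ and $D^f=0$. The smoothed objective takes negative values, but is nonnegative if $x_1=0$ or $|x_1|\ge4\gamma$. So its minimizers have $0<|x_1|<4\gamma$, and their multiplier is $x_1/\gamma$. At such a point, $X^{\T}D_k=x_1^2(\beta-1/\gamma)$. On the other hand, \eqref{eq:scfc} always produces $X_{k+1}^{\T}D_k\ge0$. If $\beta<1/\gamma$, no minimizer of the smoothed problem is therefore a fixed point, whatever $n_{\scf}$ is.
\end{example}

\begin{example}[The role of the alignment]\label{ex:align}
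Let $n=3$, $p=2$, $f=0$ and $n_{\scf}=1$, and replace \eqref{eq:scfa} by $\wtd X=X$. Fix $X_*\in\STM23$ and $0\prec B\preceq I$ with $B_{12}\ne0$ at $X_*$. The derivative of the SCF step is now $-\wtd\cT$, given by the last two equations of \eqref{eq:sgs} with $\wtd K=0$. On the tangent space,
\[
\wtd\cT^{-1}(K,U)=(\cB K+\cC U,\ B_{22}U+UB_{11}).
\]
This map is not self-adjoint, because $\cC\ne0$. Its quadratic form is at least $\frac12\ip V{BV}$, so the self-adjoint part $\wtd\cT_s$ of $\wtd\cT$ is positive definite on the tangent space. Put $\cG=(\wtd\cT_s+I-\Pi_{X_*})^{-1/2}$. Then $\cG\wtd\cT\cG$ has an eigenvalue $1+\mathrm i\vartheta$ with real $\vartheta\ne0$.

Let $\Psi X=(B^{1/2}X,0)\in(\bbR^{3\times2})^2$. For small $\kappa>0$, define
\[
\ell(Y_1,Y_2)=\kappa\,\cG B^{-1/2}Y_1+(I-\kappa^2\cG B^{-1}\cG)^{1/2}Y_2,\qquad r(Y)=\|\ell(Y-\Psi X_*)\|.
\]
Then $\ell\ell^*=I$, and $X_*$ is the unique minimizer of $F(X)=\kappa\|\cG(X-X_*)\|$. Write $\Lambda_k=\ell^*\lambda_k$ and $y_k=\beta\kappa\,\cG(X_k-X_*)$. The linearized iteration is
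\[
y_{k+1}=y_k-\kappa^2\cG\wtd\cT\cG\,(2\lambda_k-\lambda_{k-1}),\qquad(1+\beta\gamma)\lambda_{k+1}=\lambda_k+y_{k+1}.
\]
Its eigenvalues include the roots of
\[
(\omega-1)\big((1+\beta\gamma)\omega-1\big)+\kappa^2(1+\mathrm i\vartheta)(2\omega-1)=0 .
\]
At $\beta\gamma=0$ these are $1\pm\mathrm i\kappa\sqrt{1+\mathrm i\vartheta}+O(\kappa^2)$. Fix $\kappa$ so small that one of them has modulus greater than $1$. By continuity there is $c_0>0$ such that the minimizer is a linearly unstable fixed point for all $\beta\le c_0/\gamma$.
\end{example}

\section{Conclusion}\label{sec:concl}
The number of SCF steps affects the stability of NEPvADMM as well as its cost. The penalty needed in the worst case has order $\gamma^{-1/2}$ for a single step. It grows like $\sqrt{n_{\scf}}$ until it reaches a level set by the conditioning of $\Psi$, or the classical level $1/\gamma$. With a single step, the smaller penalty gives the iteration bound $O(\epsilon^{-5/2})$.

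Two limits of these results should be noted. The constant $C_*$ comes from a compactness argument and is not explicit. Theorem~\ref{thm:lower} determines the order of the penalty needed for the residual to vanish, but its orbits have small amplitude, and it does not show that the iteration bound of Corollary~\ref{cor} is attained.

\end{document}
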